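# The Approximability of Directed 3-Cycle Cover Problems with Nearly Symmetric Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A directed cycle cover without 2-cycles can be found by computing an optimum undirected cycle cover and orienting each cycle in its better direction. If the weights of opposite edges differ by a factor of at most $\beta=1+\gamma$, this approximates Max-3-DCC within $(1+1/\beta)/2=1-\gamma/2+O(\gamma^2)$. We prove that this is asymptotically optimal as $\gamma\to0$, even under the triangle inequality. No polynomial time algorithm gains more than $O(\gamma^{3/2})$ unless P = NP, or more than $O(\gamma^2\log(1/\gamma))$ unless NP = ZPP, while a gain of $\Omega(\gamma^2)$ is possible. The same hardness bounds hold for Δ-Max-ATSP even when an optimum undirected tour is supplied. Without the triangle inequality, we determine the exact approximation threshold for every $\beta$, assuming P ≠ NP, for Min-3-DCC and for Max-3-DCC with forbidden pairs of nodes.

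*Key words:* Hardness of approximation, cycle cover, Traveling Salesman Problem, 2-factor, asymmetry.

## 1 Introduction

Cycle covers without short cycles are the standard starting point for approximating maximum weight traveling salesman tours. In undirected graphs, cycles of length two are no obstacle, because an optimum 2-factor can be computed by matching techniques. In directed graphs, excluding them is NP-hard. Bläser, Ram, and Sviridenko [8] used the first fact to attack the second problem: they disregard the directions, compute a 2-factor, and orient its cycles afterwards. The drawback is that half of the edges may end up pointing the wrong way. We ask whether this loss is a weakness of the method or a property of the problem. Even for almost symmetric weights, one might hope to choose the 2-factor so that most directions agree. We show that this cannot be done efficiently.

Let $G=(V,E)$ be the complete loopless directed graph on $n\ge3$ nodes, with weights $w:E\to\mathbb Q_{\ge0}$. A *3-cycle cover* is a set of node-disjoint directed cycles, each with at least three edges, that together contain all nodes. Max-3-DCC and Min-3-DCC ask for such a cover of maximum and minimum weight, respectively. Δ-Max-ATSP asks for a Hamiltonian tour of maximum weight when $w$ satisfies the triangle inequality.

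A pair $\{u,v\}$ is *symmetric* if $w(u,v)=w(v,u)$, and *asymmetric* otherwise. We call $w$ *$\beta$-symmetric* if $w(u,v)\le\beta\,w(v,u)$ for all $u\ne v$. We write

$$\bar w(u,v)=\frac{w(u,v)+w(v,u)}2\qquad\text{and}\qquad \rho(\beta)=\frac{1+1/\beta}{2}.$$

The *orientation algorithm* computes an optimum 2-factor with respect to $\bar w$ and gives each cycle its better direction. It is the second algorithm for Max-3-DCC in [8], reformulated without the linear program. For $\beta$-symmetric weights, its ratio is $\rho(\beta)$.

### 1.1 Previous Results

For Max-3-DCC, the ratio $\frac35$ of Bläser and Manthey [6] was raised to $\frac23$ by Kaplan et al. [14] and to $\frac34$ in [8]. We know of no better published ratio. For Δ-Max-ATSP, the ratio $\frac{31}{40}$ of [8] was improved to $\frac{35}{44}$ by Kowalik and Mucha [15]. For Maximum ATSP without the triangle inequality, see Paluch [18].

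Much less is known about hardness. Max-3-DCC is APX-hard even with two different weights [7], and Manthey [16] extends this to almost all restrictions on the cycle lengths. Hörsch et al. [13] show that it is NP-complete to decide whether a mixed graph has a cycle cover. None of these results matches the ratio of a known algorithm. For the minimization TSP, bounded asymmetry has been studied from the algorithmic side by Martínez Mori and Samaranayake [17] and by Behrendt et al. [5].

Our construction draws on several older ideas. Fortune, Hopcroft, and Wyllie [10] use switches to control how paths are connected. Garey, Johnson, and Tarjan [12] couple distant edges in their reduction to Hamiltonicity. Fredkin and Toffoli [11] and Barrington [4] compute Boolean functions by controlled permutations. Amplifying a gap by expanders or by random sampling is also standard, see e.g. Zuckerman [20].

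### 1.2 Our Results

Our main tool is a way to evaluate Boolean formulas by the direction in which an undirected cycle passes through an edge. The undirected problem sees only a set of independent choices, all equally good. Whether two prescribed directions agree, however, can depend on these choices through an arbitrary 3-CNF formula.

For Max-3-DCC with $\beta=1+\gamma$ close to one, we show that the best ratio achievable in polynomial time lies between

$$\rho(\beta)+\Omega(\gamma^2)\qquad\text{and}\qquad\rho(\beta)+O(\gamma^2\log(1/\gamma)),$$

unless NP = ZPP. Assuming only P ≠ NP, the second error term is $O(\gamma^{3/2})$ (Theorem 7). So the loss $\gamma/2$ of the orientation algorithm is optimal to first order, even for metric weights. In the same sense, no polynomial time relaxation is stronger than the linear program of [8] (Corollary 8). The hardness bounds also hold for Δ-Max-ATSP when an optimum tour for $\bar w$ is given for free (Theorem 9). For strongly asymmetric pairs, any constant improvement over the average of the two directions costs a constant fraction of the weight on symmetric pairs, unless P = NP (Theorem 10).

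We then bound the number of asymmetric pairs. Max-3-DCC is solvable in polynomial time if any two of them intersect, and it is NP-hard with just two disjoint ones (Theorem 12). For every $\beta>1$, the orientation algorithm is exactly optimal for Min-3-DCC and for Max-3-DCC with forbidden pairs, unless P = NP (Theorem 13). This last result does not assume the triangle inequality.

We do not settle the approximability of Max-3-DCC or Δ-Max-ATSP with unrestricted asymmetry. Some restriction on $\beta$ in Theorem 7 is necessary, since the ratio $\frac34$ exceeds $\rho(\beta)$ for $\beta>2$.

## 2 The Switching Technique

A *switch* consists of four nodes $a,b,c,d$ and is labeled with a Boolean variable. Under an assignment $x$, it has the two *joins* $ab$ and $cd$ if its variable is $0$, and the joins $ac$ and $bd$ if its variable is $1$.

A *network* is a set of node-disjoint switches together with a matching on their nodes, whose edges we call *links*. Several switches may have the same variable. A node without a link is *open*. Under any assignment, the links and joins form cycles and paths, and the ends of the paths are the open nodes.

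Let $f$ be a Boolean formula. An *$f$-switch* is a network with four distinguished open nodes, the *terminals* $1,2,3,4$, such that for every assignment $x$:

- the links and joins form no cycle;
- if $f(x)=0$, there are paths from $1$ to $2$ and from $3$ to $4$;
- if $f(x)=1$, there are paths from $1$ to $3$ and from $2$ to $4$.

**Lemma 1** *Let $f$ be a conjunction of $t\ge1$ clauses with three literals each. We can construct in polynomial time an $f$-switch with at most $36t$ switches.*

**PROOF.** If $f$ is a variable, take one switch with terminals $a,b,c,d$, in this order. Exchanging the names of the terminals $2$ and $3$ turns an $f$-switch into a $\neg f$-switch.

To obtain a $(g\wedge f)$-switch, take one $f$-switch and four copies of a $g$-switch. Write $[i]$ for terminal $i$ of the $f$-switch and $[i,j]$ for terminal $j$ of the $i$th copy. Add the six links

$$\{[i,3],[i]\}\ \ (1\le i\le4),\qquad \{[1,2],[2,2]\},\qquad\{[3,2],[4,2]\}.$$

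The new terminal $i$ is $[i,1]$. The nodes $[i,4]$ stay open.

If $g(x)=0$, then $[i,1]$ is connected to $[i,2]$, and $[i,3]$ to $[i,4]$. The last two links connect the new terminal $1$ to $2$ and the new terminal $3$ to $4$. The two paths between the terminals of the $f$-switch are extended to the nodes $[i,4]$.

If $g(x)=1$, then $[i,1]$ is connected through $[i,3]$ to $[i]$. So the new terminals are paired in the same way as those of the $f$-switch. The last two links lie on paths between the nodes $[i,4]$.

In both cases the pairing is the required one. Every new link lies on a path between open nodes, so no cycle arises.

A clause is the negation of a conjunction of three literals, so it needs $1+4+4=9$ switches. Adding the clauses one at a time in the role of $g$ gives $9+36(t-1)$ switches. □

Next we turn networks into a graph. Let $f_1,\dots,f_m$ be formulas as in Lemma 1, with $t$ clauses each, and let $L\ge1$ be an integer. Take disjoint $f_j$-switches for $1\le j\le m$. We build a simple undirected graph $H$ in three steps.

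*Rings.* Extend each switch $a,b,c,d$ by four new nodes $y,c',d',z$ to the path

$$y,\ c',\ c,\ a,\ b,\ d,\ d',\ z,$$

which we call a *block*. Declare $\{c',d'\}$ to be a link, and $y$ and $z$ to be open. For each variable, list its blocks in order of nondecreasing formula index $j$. Add an edge from the node $z$ of each block to the node $y$ of the next one, cyclically. The resulting even cycle is the *ring* of the variable. It has two perfect matchings:

- matching $0$ consists of the edges $c'c$, $ab$, $dd'$ of all blocks and the edges $zy$ between blocks;
- matching $1$ consists of the edges $yc'$, $ca$, $bd$, $d'z$ of all blocks.

*Arcs.* For each $j$, add two paths $P_j$ and $Q_j$ on new nodes, with $L$ edges each. Their edges are called *arcs*. The direction from the first to the last node of such a path is *forward*.

*Spokes.* Every ring node gets exactly one further edge, its *spoke*, which leads to a node outside the rings. The two ends of a link are made adjacent to a common new node. In the $f_j$-switch, terminal $1$ is made adjacent to the last node of $P_j$, terminal $3$ to the first node of $Q_j$, and terminal $2$ to the last node of $Q_j$. Every other open node is made adjacent to a new leaf.

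Ring edges and spokes are called *plain*. Let $R$ be the number of ring nodes and $n$ the number of nodes of $H$. Outside the rings, at most $R$ nodes are incident with a spoke and at most $2Lm$ are not. Hence

$$R\le288\,tm\qquad\text{and}\qquad n\le 2R+2Lm\le(576\,t+2L)\,m.\tag{1}$$

For an assignment $x$, let $F_x$ consist of all spokes, all arcs, and matching $x(v)$ of the ring of each variable $v$.

**Lemma 2** *For every assignment $x$, the following holds.*

1. *$F_x$ has $3R/2$ plain edges. It is a union of node-disjoint paths that cover $H$, and their ends are the nodes of degree one in $H$.*
2. *One of these paths, $T_j(x)$, contains both $P_j$ and $Q_j$. Its plain edges lie inside blocks of $f_j$ or are spokes of such blocks.*
3. *If $T_j(x)$ is traversed so that $P_j$ is passed forward, then $Q_j$ is passed forward if and only if $f_j(x)=1$.*

**PROOF.** There are $R$ spokes and $R/2$ matching edges.

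Matching $0$ realizes the join $ab$ by an edge and the join $cd$ by a path through $c'$ and $d'$. Each edge $zy$ forms a separate path together with two spokes. Matching $1$ realizes the joins $ac$ and $bd$ by edges, and the nodes $y,c',d',z$ lie on a separate path between two leaves. Apart from these separate paths and the attachments at open nodes, we thus get a subdivision of the links and joins of the networks under $x$. It has no cycles.

The terminals $2$ and $3$ of the $f_j$-switch always lie on different paths, and $Q_j$ joins these into one. If $f_j(x)=1$, this path runs through $P_j$, then from terminal $1$ to $3$, forward through $Q_j$, and from $2$ to $4$. If $f_j(x)=0$, it runs through $P_j$, then from $1$ to $2$, backward through $Q_j$, and from $3$ to $4$. □

In Section 3 we use many short formulas, so that a cover gains little by leaving $H$. In Section 4 we use one long formula.

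## 3 Nearly Symmetric Weights

We begin with the algorithms. The first lemma is the orientation argument of [8]. For later use, we allow some pairs to be *forbidden*, which means that neither of their two edges may be used.

**Lemma 3** *Suppose that some 3-cycle cover avoids the forbidden pairs. We can compute in polynomial time such a cover $C$ with $w(C)\ge\bar w(C')$ for all such covers $C'$. The same holds with $\le$ in place of $\ge$.*

**PROOF.** Ignoring directions turns $C'$ into a 2-factor of the simple graph of allowed pairs. A 2-factor of maximum or minimum $\bar w$-weight can be found in polynomial time [19]. The $\bar w$-weight of a cycle is the average weight of its two orientations, and we take the better one. □

For $\beta$-symmetric weights, every edge $e$ satisfies

$$\rho(\beta)\,w(e)\le\bar w(e)\le\tfrac{1+\beta}{2}\,w(e).\tag{2}$$

This gives the ratio $\rho(\beta)$ for maximization and $(1+\beta)/2$ for minimization. If no pair is forbidden, the first ratio can be improved slightly.

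**Lemma 4** *Let $g=1-\rho(\beta)$. For every fixed $\varepsilon>0$, Max-3-DCC with $\beta$-symmetric weights has a polynomial time $(1-\varepsilon)/(1+g)$-approximation algorithm.*

**PROOF.** We may assume $n>2+1/\varepsilon$, since smaller instances can be solved by enumeration. Choose a heavier edge from each pair, breaking ties arbitrarily. Let an optimum cover have weight $\mathrm{opt}$, of which $h$ lies on chosen edges. Its other edges satisfy $\bar w(e)\ge w(e)$, so Lemma 3 yields weight at least $\mathrm{opt}-gh$.

By bipartite matching, we also find a set of chosen edges of weight at least $h$ in which all indegrees and outdegrees are at most one. It consists of cycles of length at least three and of paths, where isolated nodes count as paths. If the paths cover exactly one or two nodes, delete the lightest of the at least $n-2$ cycle edges. Then join all paths, if there are any, into one cycle. The result is a 3-cycle cover of weight at least $(1-\varepsilon)h$. Finally, $\max\{\mathrm{opt}-gh,\,h\}\ge\mathrm{opt}/(1+g)$. □

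We turn to hardness. In the complete graph, a cover can break a ring at constant cost and thereby change the value of a variable along the ring. We need formulas that remain hard to satisfy under such changes.

We use the PCP theorem [3] in the form given by Feige [9]. There is a constant $0<\eta<1$ for which the following is NP-hard. Given a formula $\varphi$ in conjunctive normal form, with three literals per clause and each variable in five clauses, distinguish the *yes case*, in which $\varphi$ is satisfiable, from the *no case*, in which every assignment falsifies at least an $\eta$ fraction of the clauses.

Put $K=\lceil10/\eta\rceil$. For a sequence of assignments $x^1,\dots,x^m$, its number of *changes* is the sum of the Hamming distances between consecutive assignments. We call $f_1,\dots,f_m$ *$\varepsilon$-resistant* if every sequence with $k$ changes satisfies

$$|\{j: f_j(x^j)=1\}|\le\varepsilon m+Kk.$$

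**Lemma 5** *Fix $0<\varepsilon\le\frac12$. From $\varphi$, we can compute in polynomial time formulas $f_1,\dots,f_m$, each a conjunction of $t$ clauses of $\varphi$, in either of two ways:*

1. *deterministically, with $t=O(1/\varepsilon)$, so that they are $\varepsilon$-resistant in the no case;*
2. *randomly, with $t=O(\log(1/\varepsilon))$, so that they are $\varepsilon$-resistant with probability at least $\frac12$ in the no case.*

*In the yes case, one assignment satisfies all of them.*

**PROOF.** The last claim is clear.

(1) Let $t$ be the least even integer with $t\ge18/(\eta\varepsilon)$, and let $m$ be the number of clauses. By taking copies of $\varphi$ on disjoint variables, we may assume that $m$ is large. By Alon [1], we can then construct in polynomial time a $t$-regular graph on the clauses whose nontrivial eigenvalues have absolute value at most $3\sqrt t$. Let $f_j$ be the conjunction of the neighbors of the $j$th clause.

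Consider the no case and a sequence with $k$ changes. If $k>\eta m/10$, then $Kk>m$ and there is nothing to prove. Otherwise at most $5k\le\eta m/2$ clauses contain a variable that ever changes. So the set $B$ of clauses that are false under all $x^j$ has size at least $\eta m/2$.

Let $U$ be the set of clauses with no neighbor in $B$. The expander mixing lemma [2] gives

$$\frac{t\,|U|\,|B|}{m}\le3\sqrt{t\,|U|\,|B|},\qquad\text{so}\qquad |U|\le\frac{9m^2}{t\,|B|}\le\varepsilon m .$$

If $f_j(x^j)=1$, then the $j$th clause is in $U$.

(2) Let $\nu$ be the number of variables and $m=\lceil(\nu+2)/\varepsilon\rceil$. Let $t$ be the least positive integer with

$$3\mathrm e^2t\,\varepsilon^{-2}(1-\eta)^t\le\tfrac14 .$$

Choose all $tm$ clauses independently and uniformly from $\varphi$.

A *script* consists of an initial assignment and a set of marked positions among the $3tm$ literal positions. It is executed for $j=1,\dots,m$ in turn: flip the variables at the marked positions of $f_j$, and then evaluate $f_j$.

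Every sequence with $k$ changes is simulated by a script with at most $k$ marks. Start with $x^1$, and in step $j$ flip those variables of $f_j$ whose current value differs from their value in $x^j$. Each variable then runs through a subsequence of its original values, and step $j$ evaluates to $f_j(x^j)$.

Consider the no case, and fix a script before the clauses are drawn. If $f_j$ has no marked position, then the assignment in step $j$ is determined by $f_1,\dots,f_{j-1}$. Conditioned on these formulas, $f_j$ evaluates to true with probability at most $(1-\eta)^t$.

Let $\ell$ be an integer with $\varepsilon m\le\ell\le m$. The probability that some script with at most $\ell$ marks makes $\ell$ unmarked formulas true is at most

$$2^\nu\left(\frac{3\mathrm e\,tm}{\ell}\right)^{\ell}\left(\frac{\mathrm e\,m}{\ell}\right)^{\ell}(1-\eta)^{t\ell}\le2^\nu4^{-\ell}.$$

Since $\varepsilon m\ge\nu+2$, the sum over all $\ell$ is less than $\frac12$.

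Suppose that none of these events occurs. Take a script with at most $k$ marks and put $\ell=k+\lceil\varepsilon m\rceil$. At most $\ell-1$ unmarked formulas are true; this is trivial if $\ell>m$. At most $k$ formulas are marked. So at most $\varepsilon m+2k$ formulas are true, and $2\le K$. □

Build the graph $H$ from $f_1,\dots,f_m$ and $L$, and let $G$ be the complete directed graph on its nodes. For rationals $s>0$ and $p>q\ge0$, define the weights as follows:

- a plain edge has weight $s$ in both directions;
- an arc has weight $p$ forward and $q$ backward;
- all other edges have weight $0$.

Put

$$Y=\tfrac32Rs+2Lmp\qquad\text{and}\qquad N=Y-(1-\varepsilon)Lm(p-q).$$

**Lemma 6** *Suppose that $L(p-q)\le p$ and $2(K+1)L(p-q)\le s$.*

1. *If one assignment satisfies all $f_j$, then $G$ has a Hamiltonian tour that contains $3R/2$ plain edges and all arcs in forward direction. Its weight is at least $Y$.*
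2. *If $f_1,\dots,f_m$ are $\varepsilon$-resistant, then every 3-cycle cover has weight at most $N$.*
3. *In any case, a Hamiltonian tour of maximum $\bar w$-weight can be computed in polynomial time.*

**PROOF.** (1) Let $x$ satisfy all $f_j$. By Lemma 2, the paths of $F_x$ can be oriented so that all arcs are forward. Join them into a tour in any order.

(2) Let $C$ be a 3-cycle cover, and let $F$ be the set of edges of $H$ that $C$ uses in some direction. Since $C$ has no 2-cycle, each edge of $F$ is used exactly once. All degrees in $F$ are at most two.

Credit each ring node with $1$ if its spoke is in $F$, and with $\frac12$ for each of its ring edges in $F$. The total credit is the number of plain edges in $F$. Call a ring node *sound* if $F$ contains its spoke and exactly one of its ring edges. A sound node has credit $\frac32$, and any other ring node has credit at most $1$. If $u$ ring nodes are not sound, the plain edges of $C$ therefore weigh at most

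$$\tfrac32Rs-\tfrac12us.\tag{3}$$

Call a block sound if all eight of its nodes are. The ring edges incident with a sound block are alternately in $F$ and not in $F$. They agree with matching $0$ or with matching $1$, and this number is the *value* of the block. Consecutive sound blocks have the same value, since both are incident with the edge between them.

Give each unsound block the value of its predecessor in the list of blocks of its variable, or the value $0$ if it is the first. The value can then change along the list only directly after an unsound block. This happens at most $u$ times over all variables.

Let $x^j(v)$ be the value of the last block of $v$ that belongs to one of $f_1,\dots,f_j$. If there is none, use the first block of $v$; variables without blocks are set to $0$. The sequence $x^1,\dots,x^m$ has at most $u$ changes. Call $j$ *exceptional* if $f_j$ has an unsound block or $f_j(x^j)=1$. By resistance, at most $\varepsilon m+(K+1)u$ indices are exceptional.

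Suppose that $j$ is not exceptional. The blocks of $f_j$ with a given variable $v$ are consecutive and sound, so they all have the value $x^j(v)$. By Lemma 2(2), $F$ contains all plain edges of $T_j(x^j)$. There are two cases.

- If $F$ also contains all arcs of $P_j$ and $Q_j$, then $C$ traverses $T_j(x^j)$ in one direction. Since $f_j(x^j)=0$, these arcs contribute exactly $L(p+q)$ by Lemma 2(3).
- Otherwise they contribute at most $(2L-1)p\le L(p+q)$, by the first assumption.

For an exceptional $j$, the arcs contribute at most $2Lp=L(p+q)+L(p-q)$. Together with (3), we get

$$w(C)\le\tfrac32Rs-\tfrac12us+Lm(p+q)+\bigl(\varepsilon m+(K+1)u\bigr)L(p-q).$$

By the second assumption, the coefficient of $u$ is not positive. The remaining terms sum to $N$.

(3) The bound (3) did not use resistance. Hence every tour has $\bar w$-weight at most $\frac32Rs+Lm(p+q)$. For an arbitrary assignment $x$, any tour that contains $F_x$ attains this bound. □

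**Theorem 7** *There are constants $c,\gamma_0>0$ such that the following holds for every fixed rational $\beta=1+\gamma$ with $0<\gamma\le\gamma_0$. Max-3-DCC with $\beta$-symmetric weights*

1. *has a polynomial time algorithm with ratio $\rho(\beta)+\gamma^2/25$;*
2. *has no polynomial time algorithm with ratio $\rho(\beta)+c\,\gamma^{3/2}$, unless P = NP;*
3. *has no polynomial time algorithm with ratio $\rho(\beta)+c\,\gamma^2\log(1/\gamma)$, unless NP = ZPP.*

*The last two statements hold even if all weights lie in $\{2,3,3\beta\}$ and satisfy the triangle inequality.*

**PROOF.** Let $g=1-\rho(\beta)=\gamma/(2\beta)$. For $\gamma\le1$ we have

$$\frac1{1+g}-\rho(\beta)=\frac{g^2}{1+g}\ge\frac{\gamma^2}{20},$$

so the first statement follows from Lemma 4.

Let $\gamma_0=1/(6(K+1))$. Apply the construction with

$$s=q=1,\qquad p=1+3\gamma,\qquad L=\lfloor\gamma_0/\gamma\rfloor .$$

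The assumptions of Lemma 6 hold, and $1/L=O(\gamma)$. Now add $2$ to the weight of every edge of $G$. The weights become $2$, $3$ and $3\beta$. They are $\beta$-symmetric, and they satisfy the triangle inequality because $3\beta\le4$.

Every cover gains $2n$, so the two thresholds become $Y'=Y+2n$ and $N'=N+2n$. The forest $F_x$ has $\frac32R+2Lm\le n$ edges, whence $Y'\le pn+2n=3\beta n$. By (1),

$$\frac{N'}{Y'}\le1-\frac{(1-\varepsilon)\,3\gamma Lm}{3\beta n}\le1-g\,\frac{1-\varepsilon}{1+288\,t/L}\le\rho(\beta)+g\Bigl(\varepsilon+\frac{288\,t}{L}\Bigr).\tag{4}$$

An algorithm with a ratio greater than $N'/Y'$ returns weight more than $N'$ in the yes case. For resistant formulas, it returns at most $N'$.

For the second statement, use Lemma 5(1) with $\varepsilon=\sqrt\gamma$. The last term of (4) is $O(\gamma^{3/2})$, and the reduction is deterministic.

For the third statement, use Lemma 5(2) with $\varepsilon=\gamma$. The last term of (4) is $O(\gamma^2\log(1/\gamma))$. The resulting test always accepts in the yes case, and it rejects with probability at least $\frac12$ in the no case. Thus NP ⊆ coRP, which implies NP = ZPP.

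All hidden constants depend only on $\eta$. □

The linear program of [8] consists of the degree constraints, the 2-cycle elimination constraints, and the blossom inequalities for the sums $y_{u,v}+y_{v,u}$. These sums therefore lie in the 2-factor polytope.

**Corollary 8** *For $\beta$-symmetric weights, the value $U$ of this linear program satisfies $\rho(\beta)\,U\le\mathrm{opt}\le U$. Let $\beta$ be as in Theorem 7, and let $r$ be the ratio in its second or third statement. Under the corresponding complexity assumption, no polynomial time computable value $U$ satisfies $rU\le\mathrm{opt}\le U$ on all $\beta$-symmetric instances.*

**PROOF.** The program is a relaxation, so $\mathrm{opt}\le U$. By (2), $\rho(\beta)U$ is at most the $\bar w$-weight of a point in the 2-factor polytope. By Lemma 3, this is at most $\mathrm{opt}$.

A value $U$ as in the last claim would be at least $Y'$ in the yes case and at most $N'/r<Y'$ for resistant formulas. □

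For tours, the undirected problem is itself hard. The next theorem separates this difficulty from the one caused by the directions.

**Theorem 9** *Consider Δ-Max-ATSP with $\beta$-symmetric weights, where a Hamiltonian tour of maximum $\bar w$-weight is given as part of the input. The better orientation of this tour achieves the ratio $\rho(\beta)$. For $\beta$ as in Theorem 7, both hardness statements of that theorem hold for this problem.*

**PROOF.** The ratio follows from (2). In the reduction for Theorem 7, the yes case provides a Hamiltonian tour. The upper bound for resistant formulas applies to all 3-cycle covers, and hence to all tours. Lemma 6(3) supplies the additional input, which remains optimal when $2$ is added to all weights. □

The construction also applies when the two directions of a pair have very different weights. Suppose that every asymmetric pair has the weights $p$ and $q$. For a cover $C$, let $S(C)$ be its weight on symmetric pairs, and let $h(C)$ be the number of asymmetric pairs that it uses in the heavier direction. Lemma 3 yields weight at least $S(C)+\frac{p+q}2h(C)$ for every $C$. For $q=0$, this means all of the symmetric weight and half of the rest.

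**Theorem 10** *For all rationals $p>q\ge0$ and every $\delta>0$, there is a $\sigma>0$ with the following property. Unless P = NP, no polynomial time algorithm finds, on every instance whose asymmetric pairs all have the weights $p$ and $q$, a 3-cycle cover of weight at least*

$$\max_C\Bigl((1-\sigma)\,S(C)+\bigl(\tfrac{p+q}2+\delta\bigr)\,h(C)\Bigr),$$

*where $C$ ranges over all 3-cycle covers.*

**PROOF.** Use Lemma 5(1) with an $\varepsilon$ such that $\varepsilon(p-q)\le\delta$. Take $L=1$ and $s=2(K+1)(p-q)$, so that Lemma 6 applies. Let $\sigma=\min\{1,\delta/(864\,ts)\}$. By (1), $\sigma\cdot\frac32Rs\le\delta m/2$.

In the yes case, the tour of Lemma 6(1) forces the algorithm to return weight at least

$$\tfrac32Rs+m(p+q)+\tfrac32\delta m .$$

In the no case, every cover weighs at most $N\le\frac32Rs+m(p+q)+\delta m$. □

## 4 Two Asymmetric Pairs

In this section we need only the NP-hardness of 3-SAT. Let $\varphi$ be a formula in conjunctive normal form with three literals per clause. Build $H$ with $m=1$, $f_1=\varphi$ and $L=1$. It has polynomial size and exactly two arcs, which are node-disjoint.

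Attach a new neighbor to every node of degree one, and make all these new nodes pairwise adjacent. Call the resulting graph $H^+$. A directed cover is *inside* $H^+$ if it uses only pairs that are edges of $H^+$.

**Lemma 11** *There is a 3-cycle cover inside $H^+$, and every such cover uses both arcs. If $\varphi$ is satisfiable, then some such cover uses both arcs forward. Otherwise, every such cover uses exactly one arc forward.*

**PROOF.** For any $x$, extend the paths of $F_x$ to the new nodes and join them cyclically. This gives a Hamiltonian cycle of $H^+$. If $\varphi(x)=1$, then one of its orientations passes both arcs forward, by Lemma 2(3).

Conversely, every node of $H$ outside the rings has degree two in $H^+$. So every 2-factor of $H^+$ contains all spokes and both arcs, and hence a perfect matching of each ring. Its restriction to $H$ is $F_x$ for some $x$. If $\varphi(x)=0$, then each orientation of $T_1(x)$ passes exactly one arc forward. □

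**Theorem 12** *Max-3-DCC can be solved in polynomial time if any two asymmetric pairs share a node. It is NP-hard on instances with exactly two asymmetric pairs, even if all weights lie in $\{0,1\}$, and also if all weights lie in $\{1,2\}$.*

**PROOF.** Suppose that any two asymmetric pairs share a node. The edges of an optimum cover on asymmetric pairs then form the empty set, a directed path with at most two edges, or a directed triangle. Try all $O(n^3)$ possibilities. For each one, compute a maximum weight 2-factor, if one exists, that contains the guessed pairs and no other asymmetric pair. The guessed edges lie on one cycle, and we orient this cycle to agree with them. The other orientations do not affect the weight. The best cover found is optimal.

For the hardness, give weight $1$ to both directions of every edge of $H^+$, except for the backward directions of the two arcs. All other edges get weight $0$. By Lemma 11, some 3-cycle cover uses only edges of weight $1$ if and only if $\varphi$ is satisfiable. Adding $1$ to all weights gives the second variant. □

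If a cover cannot afford to leave $H^+$, or is not allowed to, the same graph determines the approximability exactly.

**Theorem 13** *Let $\beta>1$ be rational. The orientation algorithm achieves the ratio*

1. *$(1+\beta)/2$ for Min-3-DCC with $\beta$-symmetric weights;*
2. *$\rho(\beta)$ for feasible instances of Max-3-DCC with forbidden pairs and $\beta$-symmetric weights;*
3. *$\frac12$ for feasible instances of Max-3-DCC with forbidden pairs and arbitrary nonnegative weights.*

*The triangle inequality is not assumed. Unless P = NP, no polynomial time algorithm achieves a better ratio in any of the three cases, even on instances with only two asymmetric pairs.*

**PROOF.** The ratios follow from Lemma 3, from (2), and from $\bar w\ge w/2$. For the hardness, give weight $0$ to both directions of every edge of $H^+$ that is not an arc.

In the first case, give the arcs weight $1$ forward and $\beta$ backward. Give every pair outside $H^+$ weight $1+\beta$ in both directions. By Lemma 11, the optimum is $2$ if $\varphi$ is satisfiable and $1+\beta$ otherwise.

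In the other two cases, forbid all pairs outside $H^+$. Give the arcs weight $1$ forward and weight $q$ backward, where $q=1/\beta$ in the second case and $q=0$ in the third. The optimum is $2$ if $\varphi$ is satisfiable and $1+q$ otherwise. □
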